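# Learning Non-Stationary Hawkes Networks in Logarithmic Time without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

When two streams of events fire together, one may excite the other, or both may follow a changing environment. Mossel and Sridhar showed that the undirected graph of a non-stationary Hawkes process on $n$ nodes can be learned in observation time $\log^{100}n$, assuming smoothness, sparsity, and a separation between self-excitation and mutual excitation. They left open whether smoothness can be removed and whether the weights can be estimated. This paper answers both questions. We detect each directed edge from the events at its two endpoints alone, with arbitrary bounded baselines and with no sparsity or separation condition. Under a forgetting condition, which is automatic for stable shift-invariant kernels, the whole graph is recovered in the optimal time $\Theta(\log n)$. With separation and mild regularity in addition, we estimate the edge weights at the minimax rate. Lower bounds show that logarithmic time is impossible without some form of forgetting.

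## I. Introduction

Influence often has to be inferred from event times recorded in an environment that changes and is only partly observed. Three examples are:

- **Neural recordings:** a few cells are observed, while stimuli and unrecorded cells modulate them all.
- **Markets:** news changes trading rates abruptly, and the duration of a reaction varies through the day.
- **Epidemics:** seasons and interventions alter both the background incidence and the infectious period.

The Hawkes process [1] describes such systems through a baseline rate for each node and a weighted delay kernel for each edge. We ask how long it must be observed before the edges can be learned, when baselines and kernels both vary in unknown ways.

For stationary networks with sparse, weak interactions, time of order $\log n$ is necessary and sufficient [2]; see [3] for earlier high-dimensional guarantees. Time-varying baselines with shift-invariant kernels are treated in [4], [5]. Hall and Willett [6] bin time and use the additive role of the weights in the rate update to fit them by convex optimization, with regret guarantees for a known exponential kernel. We also use binning and additivity.

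The closest work is by Mossel and Sridhar [7], who allow kernels that are not shift-invariant. They recover the undirected graph in time $\log^{100}n$ by counting short patterns of events, an approach also used for Glauber dynamics [8]. They assume bounded in-degree, separated weights, and bounded logarithmic derivatives for all baselines and kernels. Their conclusion poses two problems: estimate the weights, and remove the derivative bounds, which form their Assumption II.4.

There are three obstacles.

- (a) A rough baseline can imitate excitation at any prescribed time scale.
- (b) Without separation, a mutually exciting pair can produce every ordering of a short pattern equally often.
- (c) Some of the $n$ nodes have very large bursts, so a uniform bound on the intensities loses powers of $\log n$.

For (a), we use the fact that a bounded function is rough at only a limited number of scales. This energy argument is familiar from adversarial prediction [9]. For (b), we show that the unconnected pair being imitated would need a rate below the minimum baseline, and we test for that. For (c), we control the empirical distribution of the intensities rather than their maximum.

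The table summarizes the results, using the conditions of Section II.

| Assumptions | Recovered | Observation time |
|---|---|---|
| Those of [7] (previous result) | undirected graph | $\log^{100}n$ |
| A1–A3 | any one directed edge, at fixed confidence | independent of $n$ |
| A1–A3, F | directed graph | $\Theta(\log n)$ |
| A1–A3, F, S, H | all edge weights to within $\varepsilon$ | $\Theta(\varepsilon^{-2-1/\gamma}\log n)$ |
| Those of [7] | directed graph, and weights to fixed accuracy | $O(\log^{15}n)$ and $\Omega(\log^2n)$ |

Section II states the model. Section III relates pattern frequencies to a local model, and Section IV shows what that model reveals about the weights. Section V presents the algorithms, Section VI their cost, and Section VII the lower bounds. The appendices contain the proofs and a list of symbols.

## II. Problem Formulation

Counting processes $N_1,\dots,N_n$ start empty at time $0$ and have no simultaneous events. With respect to their joint history $\mathcal F_t$, node $k$ has intensity

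$$\lambda_k(t)=\mu_k(t)+\sum_{l=1}^n w_{kl}\int_{[0,t)}\phi_{kl}(t,s)\,dN_l(s).$$

The baselines, weights and kernels are deterministic, nonnegative, measurable and unknown. There is an edge $j\to i$ when $i\ne j$ and $w_{ij}>0$. The following are assumed throughout.

**A1 (Baselines).** $0<\mu_{\min}\le\mu_k(t)\le\mu_{\max}$.

**A2 (Kernels).** Each $\phi_{kl}(\cdot,s)$ is nonincreasing, $\phi_{kl}(s,s)=1$, and $\phi_{kl}(s+u,s)\ge1-\omega(u)$. Here $\omega$ is nondecreasing and $\omega(0+)=0$.

**A3 (Stability).** For some $\bar W$ and $\eta\in(0,1)$, and all $k,t$,

$$\sum_l w_{kl}\le\bar W,\qquad \sum_lw_{kl}\int_0^t\phi_{kl}(t,s)\,ds\le1-\eta.$$

A baseline may be discontinuous everywhere, and a kernel may have jumps or a heavy tail. Some modulus $\omega$ is unavoidable, because an edge whose kernel vanishes arbitrarily quickly has arbitrarily little effect on the data.

Three further conditions are used only where stated.

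**F (Forgetting).** $\sum_lw_{kl}\sup_s\int_s^\infty\phi_{kl}(t,s)\,dt\le1-\eta$ for all $k$. For kernels that depend only on $t-s$, this follows from A3.

**S (Separation).** $w_{kk}-w_{kl}\ge w_{\rm sep}>0$ for all $k\neq l$.

**H (Mild regularity).** $\omega(u)=Lu^\gamma$ with $\gamma\in(0,1]$, and each $\mu_k$ has total variation at most $L$ on every unit interval.

The assumptions of [7], together with the bound $\mu_{\max}$ used in their proofs, imply A1–A3, S, and H with $\gamma=1$. They do not imply F.

The constants above, the function $\omega$, and a detection threshold $w_{\min}>0$ are the *model constants*, and are known. The letter $C$ denotes a number that depends only on them and may change between occurrences. The observation time $T$ is an integer.

**For each ordered pair $(i,j)$, we want to distinguish $w_{ij}=0$ from $w_{ij}\ge w_{\min}$, and to estimate $w_{ij}$, using only $N_i$ and $N_j$ on $[0,T]$.** All other nodes may therefore be hidden.

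## III. Pattern Frequencies and the Local Model

Fix $i\ne j$ and write

$$a=w_{ii},\qquad b=w_{ij},\qquad c=w_{ji},\qquad d=w_{jj}.$$

An event at $i$ raises $(\lambda_i,\lambda_j)$ by $(a,c)$. An event at $j$ raises it by $(b,d)$.

### A. Time discretized patterns

Let $M$ and $1/(Mh)$ be positive integers. Divide $(0,T]$ into *windows* of length $Mh$, and each window into *bins* $B_1,\dots,B_M$ of length $h$. For a word $u=u_1\cdots u_m$ over $\{i,j\}$ with $m\le M$, define in each window

$$I_u=\prod_{r=1}^m\mathbf 1\{N_{u_r}(B_r)\ge1\}.$$

Let $\widehat P_h(u)$ be the average of $h^{-m}I_u$ over all windows.

If the two intensities started at $x_i=x$ and $x_j=y$, and changed only through events at $i$ and $j$, the probability that $I_u=1$ would be approximately $h^mp_u(x,y)$, where

$$p_u(x,y)=\prod_{r=1}^m\Big(x_{u_r}+\sum_{r'<r}w_{u_ru_{r'}}\Big).$$

For a distribution $\pi$ of $(x,y)$, put $P_\pi(u)=\mathbb E_\pi p_u(x,y)$. The empty word has value $1$. Let $\Pi(K)$ consist of the distributions with

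$$x,y\ge\mu_{\min},\qquad \mathbb E_\pi e^{\max(x,y)/K}\le e.$$

Jensen's inequality gives $\mathbb E_\pi x,\mathbb E_\pi y\le K$ on this class.

### B. Controlling bursts

Weight the ancestors of the pair by the row vector

$$\kappa=\sum_{r\ge0}(\mathbf e_i+\mathbf e_j)^\top\big(W/2\bar W\big)^r,\qquad W=(w_{kl}).$$

By A3,

$$\kappa_i,\kappa_j\ge1,\qquad\sum_l\kappa_l\le4,\qquad\sum_k\kappa_kw_{kl}\le2\bar W\kappa_l.\tag{1}$$

For $v\ge t$, the excitation of node $k$ at time $v$ due to events up to time $t$ is

$$\xi_k^t(v)=\sum_lw_{kl}\int_{[0,t]}\phi_{kl}(v,s)\,dN_l(s).$$

For real $t$ and for $q=0,\dots,T-1$, define

$$\Lambda(t)=1+4\mu_{\max}+\sum_k\kappa_k\xi_k^t(t),\qquad \Lambda_q=\Lambda(q)+2\bar W\sum_l\kappa_lN_l(q,q+1].$$

By (1) and monotonicity of the kernels, $\Lambda(t)\le\Lambda_q$ on $[q,q+1]$.

Call the trajectory *$(K,\varrho)$-tame* if there is a proper subset $Q$ of $\{0,\dots,T-1\}$ such that

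$$\sum_{q\in Q}\Lambda_q\le\varrho T,\qquad\frac1{T-|Q|}\sum_{q\notin Q}e^{\Lambda_q/K}\le e.$$

In that case $|Q|\le\varrho T$, and the average of $\Lambda_q^p$ outside $Q$ is at most $e\,p!\,K^p$.

**Lemma 1.** *Let $\ell\ge1$ be an integer. With probability at least $1-e^{-\ell}$, the trajectory is $(C\ell,0)$-tame. If F holds and $T>\ell$, then with probability at least $1-e^{-\ell}$ it is $\big(C,\,C\frac\ell T\log\frac{eT}\ell\big)$-tame.*

### C. Rough baselines

For the window starting at $t$, let

$$O_t^\mu=\sum_{k\in\{i,j\}}\max_r\big|\operatorname{avg}_{B_r}\mu_k-\operatorname{avg}_{(t,t+Mh]}\mu_k\big|.$$

Let $o_q$ be its average over the windows in $(q,q+1]$. The *roughness* at scale $h$ is $R(h)=(T^{-1}\sum_qo_q^2)^{1/2}$.

**Lemma 2.** *Let $K,\ell\ge1$ and $\varrho\le1/2$. Outside an event of probability $2^{M+2}e^{-\ell}$, every $(K,\varrho)$-tame trajectory admits a distribution $\pi\in\Pi(K)$ with*

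$$\max_{|u|\le M}|\widehat P_h(u)-P_\pi(u)|\le C_MK^{M+1}\big(h+\omega(Mh)+R(h)\big)+C_Mh^{-M}\Big(\varrho+\sqrt{h\ell/T}\Big).\tag{2}$$

*The constant $C_M$ depends only on $M$ and the model constants.*

Up to this error, the hidden nodes and all time variation act only through the unknown distribution $\pi$. The term $R(h)$ need not be small at a given scale, but it is small at most scales.

**Lemma 3.** *For $M\ge2$, we have $\sum_{s\ge1}R(M^{-s})^2\le4M\mu_{\max}^2$. Under H, $R(h)\le2LMh$.*

## IV. Identifying Edges and Weights

We next find features of $P_\pi$ that reveal $b$ whatever $\pi$ is.

### A. Edges

The following identity is from [7], and can be checked by expansion:

$$p_{iij}-2p_{iji}+p_{jii}=b\,\big((a+b)y-2cx\big).\tag{3}$$

It is not sufficient by itself. Suppose $a=b=c=d=w$ and $x=y$. Then

$$p_u=x(x+w)\cdots(x+(|u|-1)w),$$

so every comparison between orderings vanishes. These numbers are the moments of a gamma variable. They therefore also describe two unconnected nodes sharing a gamma distributed rate, as in the classical representation of a linear birth process as a mixed Poisson process [10].

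A gamma variable has mass near zero, however, and A1 forbids such a rate. The next lemma turns this discrepancy into a test.

**Lemma 4.** *For every $K\ge1$ there are an integer $M\ge4$ and an explicit Lipschitz function $\mathcal S$ of $(P(u))_{|u|\le M}$, depending only on $K,\mu_{\min},\bar W,w_{\min}$, with the following property. For all $\pi\in\Pi(K)$ and all nonnegative weights with $a+b\le\bar W$ and $c+d\le\bar W$,*

$$b=0\implies\mathcal S(P_\pi)\le0,\qquad b\ge w_{\min}\implies\mathcal S(P_\pi)\ge1.$$

The formula for $\mathcal S$ is (10) in Appendix E.

### B. Weights

Since $x(y+c)-y(x+b)=cx-by$, every prefix $u$ gives a linear equation for the two edge weights:

$$P_\pi(uij)-P_\pi(uji)=c\,P_\pi(ui)-b\,P_\pi(uj).\tag{4}$$

The equation for the empty prefix appears in [7]. Under S, adding the two prefixes of length one makes the system well conditioned.

**Lemma 5.** *Under S, for every $\pi\in\Pi(K)$, the $3\times2$ matrix with rows $(P_\pi(ui),-P_\pi(uj))$, $u\in\{\emptyset,i,j\}$, has smallest singular value at least*

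$$\sigma_0=\frac{w_{\rm sep}\,\mu_{\min}}{4(1+\bar W)}.$$

## V. Proposed Algorithms

### A. Proposed algorithm: directed edges

The first method computes the score at many scales and takes a vote.

> **Algorithm 1: Test for the edge $j\to i$**
>
> *Parameters:* $M$ and $\mathcal S$ from Lemma 4, an integer $s_0$, and an odd integer $J$.
>
> 1. For $h=M^{-s_0-1},\dots,M^{-s_0-J}$, compute $\widehat P_h(u)$ for all $|u|\le M$.
> 2. Declare an edge if the median of the $J$ values $\mathcal S(\widehat P_h)$ exceeds $1/2$.

**Theorem 1 (Recovery of directed edges).** *Assume A1–A3 and let $\delta\in(0,1)$. There are parameters for Algorithm 1 and a time $T_0$, depending only on $\delta$ and the model constants, such that the following holds. For $T\ge T_0$ and any pair with $w_{ij}=0$ or $w_{ij}\ge w_{\min}$, the algorithm errs with probability at most $\delta$. Under F, one can take*

$$T_0\le C\log(2/\delta).$$

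Suppose F holds and all edges have weight at least $w_{\min}$. Taking $\delta=n^{-3}$ shows that time $C\log n$ recovers the directed graph on any observed set of nodes, with probability at least $1-1/n$. Smoothness, sparsity and separation are all unnecessary.

The same vote across scales estimates weights.

**Corollary 1.** *Assume A1–A3 and S. At each scale, solve (4) for $u\in\{\emptyset,i,j\}$ by least squares with $\widehat P_h$ in place of $P_\pi$, and take medians across scales. For any $\varepsilon,\delta\in(0,1)$, suitable parameters give $w_{ij}$ and $w_{ji}$ to within $\varepsilon$, with probability at least $1-\delta$, after a time independent of $n$. Under F, time $C_\varepsilon\log(2/\delta)$ suffices.*

### B. Proposed algorithm: weights at the optimal rate

Under H a faster rate is possible. Equation (4) needs fine resolution only for its last two letters. The prefix serves only to condition the system, so it can be read at a coarse scale.

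> **Algorithm 2: Estimate $w_{ij}$ and $w_{ji}$**
>
> *Parameters:* negative powers of two $h_0$ and $h\le h_0/2$. Use windows with two bins $B_1,B_2$ of length $h_0$, and divide each bin into *cells* of length $2h$.
>
> 1. For each window and each $u\in\{\emptyset,i,j\}$ with $I_u=1$, find the first cell of $B_{|u|+1}$ that contains an event at $i$ or $j$.
> 2. For $k\in\{i,j\}$, let $X_k$ indicate that this cell contains an event at $k$. Let $Y=I_{ij}-I_{ji}$, computed with the two halves of the cell as bins. If $I_u=0$ or there is no such cell, set $X_i=X_j=Y=0$.
> 3. Let $\widehat A_{uk}$ and $\widehat y_u$ be the averages over all windows of $h_0^{-|u|-1}X_k$ and $h_0^{-|u|-1}(2/h)Y$.
> 4. Return the pair $(\widehat b,\widehat c)$ minimizing $\sum_u(\widehat y_u-\widehat c\,\widehat A_{ui}+\widehat b\,\widehat A_{uj})^2$.

**Theorem 2 (Estimation of edge weights).** *Assume A1–A3, S and H, and let $\varepsilon,\delta\in(0,1)$. For suitable $h_0$ and $h$, Algorithm 2 estimates $w_{ij}$ and $w_{ji}$ to within $\varepsilon$, with probability at least $1-\delta$, whenever*

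$$T\ge C\,\varepsilon^{-2-1/\gamma}\log^p(2/\delta).$$

*Here $p=1$ if F holds, and $p=3+9/\gamma+3/\gamma^2$ otherwise.*

Under the assumptions of [7] we have $\gamma=1$ and $p=15$. Thus, with no added hypothesis, the theorem reduces their observation time and also recovers directions and weights.

## VI. Computational Complexity

Both algorithms make one pass over the data. For fixed parameters, Algorithm 1 keeps a bounded number of counters and performs $O(T)$ operations per pair after binning. Under F, recovering the graph therefore takes $O(n^2\log n)$ operations. Algorithm 2 performs $O(T/h)$ operations per pair and solves one $3\times2$ least squares problem.

The constant in Theorem 1 is very large, since our proof uses a number of scales that is already exponential in the model constants. When S and H hold, thresholding the output of Algorithm 2 is much cheaper.

## VII. Lower Bounds

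**Theorem 3 (Necessary observation time).** *Fix $\gamma\in(0,1]$ and take*

$$\mu_{\min}=\mu_{\max}=\bar W=1,\quad \eta=\tfrac12,\quad L=2,\quad w_{\rm sep}=\tfrac16,\quad w_{\min}=\tfrac1{36}.$$

*Consider networks satisfying A1–A3, S and H, with all nonzero weights at least $w_{\min}$ and all nodes observed. There is $c_0>0$ such that the worst-case success probability of every method tends to zero as $n\to\infty$ in each of these tasks:*

- *(a) recovering the graph under F, with $T\le c_0\log n$;*
- *(b) estimating all edge weights to within $\varepsilon\le1/36$ under F, with $T\le c_0\varepsilon^{-2-1/\gamma}\log n$;*
- *(c) recovering the graph without F, with $T\le c_0\log^2n$.*

A bound of type (a) was proved in [2]. Parts (a) and (b) show that Theorems 1 and 2 have the optimal order under F. The networks in (c) satisfy the assumptions of [7], so logarithmic time is unattainable in their full model. In those networks, an early burst permanently raises one node's rate and masks its other inputs.

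## VIII. Conclusion

The directed edges of a non-stationary Hawkes network can be learned pair by pair, despite hidden nodes and arbitrarily rough bounded baselines. Under the separation condition of [7], the edge weights can be learned as well. With forgetting, the observation time is logarithmic in the size of the network, which is optimal.

Two questions remain. Under the assumptions of [7] without forgetting, the optimal power of $\log n$ lies between $2$ and $15$ and is not determined here. We also do not estimate self-excitation weights, or edge weights without separation.

## Appendix A: Proof of Lemma 1

For fixed $n$, the total count is dominated by a linear birth process. Hence there is no explosion, and counts on bounded intervals have all moments.

For a nonnegative function $f$ on $\{1,\dots,n\}\times[0,T]$, write

$$N(f)=\sum_l\int f(l,s)\,dN_l(s),\qquad\|f\|_1=\sum_l\int f(l,s)\,ds,\qquad\|f\|_*=\sum_l\sup_sf(l,s).$$

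Define

$$(\mathcal Hf)(l,s)=\sum_kw_{kl}\int_s^T\phi_{kl}(v,s)f(k,v)\,dv.$$

A2 and A3 give $\|\mathcal Hf\|_1\le(1-\eta)\|f\|_1$ and $\|\mathcal Hf\|_\infty\le\bar W\|f\|_1$. Condition F gives $\|\mathcal Hf\|_*\le(1-\eta)\|f\|_*$.

Let $g=\sum_{r\ge0}((1+\eta)\mathcal H)^rf$, so that $g=f+(1+\eta)\mathcal Hg$. Then

$$\|g\|_1\le\eta^{-2}\|f\|_1,\qquad\|g\|_\infty\le\|f\|_\infty+2\bar W\eta^{-2}\|f\|_1.$$

Under F, we also have $\|g\|_\infty\le\eta^{-2}\|f\|_*$.

The exponential supermartingale for counting processes [11] gives

$$\mathbb E\exp\Big(N(g)-\sum_k\int(e^{g(k,v)}-1)\lambda_k(v)\,dv\Big)\le1.$$

If $\|g\|_\infty\le\eta$, then $e^g-1\le(1+\eta)g$. Moreover, $\sum_k\int g\lambda_k\le\mu_{\max}\|g\|_1+N(\mathcal Hg)$. Substitution yields

$$\mathbb Ee^{N(f)}\le\exp\big(2\mu_{\max}\eta^{-2}\|f\|_1\big).\tag{5}$$

Now $\Lambda_q=1+4\mu_{\max}+N(f_q)$, where

$$f_q(l,s)=\mathbf 1\{s\le q\}\sum_k\kappa_kw_{kl}\phi_{kl}(q,s)+2\bar W\kappa_l\mathbf 1\{q<s\le q+1\}.$$

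We have $\|f_q\|_1\le4+8\bar W$ and $\|f_q\|_\infty\le8\bar W$. Monotonicity gives $\sum_{q\ge s}\phi_{kl}(q,s)\le1+\int_s^\infty\phi_{kl}(v,s)\,dv$. Under F it follows that $\|\sum_{q\in G}f_q\|_*\le4+12\bar W$ for every index set $G$.

Apply (5) to small multiples of these functions. For a constant $\theta\in(0,1]$,

$$\mathbb Ee^{\theta\Lambda_q}\le e,\qquad\text{and under F,}\quad\mathbb E\exp\Big(\theta\sum_{q\in G}\Lambda_q\Big)\le e^{|G|}.\tag{6}$$

By Markov's inequality, $T^{-1}\sum_qe^{\theta\Lambda_q}\le e^{1+\ell}$ with probability at least $1-e^{-\ell}$. Jensen's inequality then proves the first claim, with $K=(1+\ell)/\theta$ and $Q=\emptyset$.

Under F, take a union bound over sets of size $k$. The $k$ largest values of $\theta\Lambda_q$ sum to more than $k(4+\log(T/k))$ with probability at most

$$(eT/k)^k\,e^k\,e^{-k(4+\log(T/k))}=e^{-2k}.$$

These probabilities sum to at most $e^{-\ell}$ over $k\ge\ell$. Outside these events, let $Q$ index the $\ell$ largest values. Their sum obeys the required bound. For $k>\ell$, the $k$th largest value of $e^{\theta\Lambda_q/8}$ is at most $e^{1/2}(T/k)^{1/8}$. The average of these bounds is at most $\frac87e^{1/2}<e$. Thus $K=8/\theta$ works. ∎

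## Appendix B: Two Auxiliary Lemmas

Let $U_m(v)$ be the sum, over all sets of $m$ events in $(t,v]$, of the product of the weights $\kappa_l$ of their nodes. Put $U_0=1$ and $U_{-1}=0$. By (1), $U_m$ bounds the number of sets of $m$ events at $i$ or $j$.

**Lemma 6.** *For $t\le v\le t+1$, we have $\mathbb E[U_m(v)\mid\mathcal F_t]\le C_m((v-t)\Lambda(t))^m$.*

**Proof.** Let $Z(v)=\Lambda(t)+2\bar W\sum_l\kappa_lN_l(t,v]$, which is at least $1$. By (1),

$$\sum_l\kappa_l\lambda_l(v)\le Z(v-).$$

An event at $l$ increases $U_m$ by $\kappa_lU_{m-1}$, and increases $Z$ by $2\bar W\kappa_l\le8\bar W$. For an integer $p\ge0$, it therefore increases $U_mZ^p$ by at most $C_p\kappa_l(U_mZ^{p-1}+U_{m-1}Z^p)$.

Put $G_{m,p}(v)=\mathbb E[U_m(v)Z(v)^p\mid\mathcal F_t]$. Compensating the jumps gives

$$G_{m,p}(v)\le\mathbf 1\{m=0\}\Lambda(t)^p+C_p\int_t^v\big(G_{m,p}(s)+G_{m-1,p+1}(s)\big)\,ds.$$

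Gronwall's inequality and induction on $m$ give $G_{m,p}(v)\le C_{m,p}(v-t)^m\Lambda(t)^{m+p}$. Take $p=0$. ∎

For the window $(t,t+Mh]$, let $\nu_k=\mu_k+\xi_k^t$. Let $x_t$ and $y_t$ be the averages of $\nu_i$ and $\nu_j$ over the window. They are $\mathcal F_t$-measurable and lie in $[\mu_{\min},\Lambda(t)]$. Define $O_t$ as $O_t^\mu$ was defined, with $\nu_k$ in place of $\mu_k$.

**Lemma 7.** *For a word $u$ of length $1\le m\le M$,*

$$\big|h^{-m}\mathbb E[I_u\mid\mathcal F_t]-p_u(x_t,y_t)\big|\le C_M\Lambda(t)^{m+1}\big(h+\omega(Mh)\big)+C_M\Lambda(t)^{m-1}O_t.$$

*The average of $O_t$ over the windows in $(q,q+1]$ is at most $o_q+Mh\Lambda_q$.*

**Proof.** Write $\Lambda=\Lambda(t)$, $U_r=U_r(t+Mh)$, $n_r=N_{u_r}(B_r)$ and $E_r=\mathbb E[n_1\cdots n_r\mid\mathcal F_t]$. Compensating the last factor gives

$$E_r=\mathbb E\Big[n_1\cdots n_{r-1}\int_{B_r}\lambda_{u_r}(v)\,dv\ \Big|\ \mathcal F_t\Big].$$

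The product $n_1\cdots n_{r-1}$ counts tuples of events. For each tuple and each $v\in B_r$, split $\lambda_{u_r}(v)$ into three parts.

1. The baseline and the events up to time $t$ contribute $\nu_{u_r}(v)$.
2. The tuple contributes between $(1-\omega(Mh))J_r$ and $J_r$, where $J_r=\sum_{r'<r}w_{u_ru_{r'}}$.
3. Each other event in the window, at a node $l$, contributes at most $2\bar W\kappa_l$.

Summed over tuples, the third part is at most $2\bar WrU_r$. Let $\bar\nu_r$ be the average of $\nu_{u_r}$ over $B_r$. Lemma 6 gives

$$|E_r-h(\bar\nu_r+J_r)E_{r-1}|\le C_Mh^r\Lambda^r\big(h+\omega(Mh)\big).$$

Since $\bar\nu_r+J_r\le C_M\Lambda$, telescoping yields

$$\Big|h^{-m}E_m-\prod_{r\le m}(\bar\nu_r+J_r)\Big|\le C_M\Lambda^m\big(h+\omega(Mh)\big).$$

Replacing bin averages by window averages changes the product by at most $C_M\Lambda^{m-1}O_t$. Finally,

$$0\le n_1\cdots n_m-I_u\le n_1\cdots n_m\sum_r(n_r-1)\le2U_{m+1}.$$

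The last term has conditional mean at most $C_M(h\Lambda)^{m+1}$. This proves the first claim.

For the second, monotonicity gives

$$O_t\le O_t^\mu+\sum_{k\in\{i,j\}}\big(\xi_k^t(t)-\xi_k^t(t+Mh)\big).$$

Sum over the windows in $(q,q+1]$. For each $k$, the contribution of an event $(l,s)$ telescopes to at most $w_{kl}\phi_{kl}(q,s)$ if $s\le q$, and to at most $w_{kl}$ otherwise. By (1), the total is at most $\Lambda_q$. There are $1/(Mh)$ windows, which proves the claim. ∎

## Appendix C: Proof of Lemma 2

Fix a nonempty word $u$. There are $T/(Mh)$ disjoint windows. By the Azuma–Hoeffding inequality, the averages of $I_u$ and $\mathbb E[I_u\mid\mathcal F_t]$ differ by at most $\sqrt{2Mh\ell/T}$, except with probability $2e^{-\ell}$. Take a union bound over the fewer than $2^{M+1}$ words.

The rest of the argument is pathwise. On a tame trajectory, let $\pi$ be the empirical distribution of $(x_t,y_t)$ over the windows in unit intervals outside $Q$. Since $x_t,y_t\le\Lambda_q$, we have $\pi\in\Pi(K)$.

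Restricting to these windows changes the average of $\mathbb E[I_u\mid\mathcal F_t]$ by at most $\varrho$. Within an interval $q\notin Q$, the average error in Lemma 7 is at most

$$C_M\Lambda_q^{M+1}\big(h+\omega(Mh)\big)+C_M\Lambda_q^{M-1}o_q.$$

Average over $q\notin Q$, using the moment bounds from tameness. For the second term, use Cauchy–Schwarz and the fact that the average of $o_q^2$ outside $Q$ is at most $2R(h)^2$. This gives (2). ∎

## Appendix D: Proof of Lemma 3

Let $\mathcal E_h$ replace a function by its averages on consecutive intervals of length $h$. Jensen's inequality, and bounding a maximum of $M$ squares by their sum, give

$$R(h)^2\le\frac{2M}T\sum_{k\in\{i,j\}}\|\mathcal E_h\mu_k-\mathcal E_{Mh}\mu_k\|_{L^2[0,T]}^2.$$

For $h=M^{-s}$ the partitions are nested, so these differences are orthogonal as $s$ varies. For each $k$, their squared norms sum to at most $T\mu_{\max}^2$. This proves the first claim.

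Under H, $O_t^\mu$ is at most the sum of the variations of $\mu_i$ and $\mu_j$ on the window. Hence $o_q\le2LMh$ for every $q$. ∎

## Appendix E: Proof of Lemma 4

In this appendix constants may depend on $K$. We write $P=P_\pi$ and take expectations under $\pi$.

**Step 1: order statistics.** Define

$$D_{u,v}=P(u\,iij\,v)-2P(u\,iji\,v)+P(u\,jii\,v),$$

$$D(P)=\max\big(|D_{\emptyset,\emptyset}|,\,|D_{\emptyset,i}|,\,|D_{\emptyset,j}|,\,|D_{j,\emptyset}|\big).$$

Put $f=(a+b)y-2cx$ and $\chi=(a+b)d-2cb$. The three words in (3) all move the state to $(x+2a+b,\,y+2c+d)$, and a prefix $j$ increases $f$ by $\chi$. Therefore

$$\begin{aligned}
D_{\emptyset,\emptyset}&=b\,\mathbb Ef,&D_{\emptyset,i}&=b\,\mathbb E[f(x+2a+b)],\\
D_{j,\emptyset}&=b\,\mathbb E[y(f+\chi)],\qquad&D_{\emptyset,j}&=b\,\mathbb E[f(y+2c+d)].
\end{aligned}$$

If $b=0$, then $D=0$.

Suppose $b\ge w_{\min}$. The identities bound $b|\mathbb E[fx]|$ and $b|\mathbb E[fy]|$ by $(1+2\bar W)D$. Since $f^2=(a+b)fy-2cfx$ and $\mathbb Ey\ge\mu_{\min}$, we get $\mathbb Ef^2\le CD$ and $|\chi|\le CD$. The identity $(a+b)(dx-by)=\chi x-bf$ now gives

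$$\zeta:=\mathbb E|dx-by|\le C(D+\sqrt D).\tag{7}$$

**Step 2: a Laplace transform.** Set

$$d_0=\frac{w_{\min}\mu_{\min}}{2K},\qquad z=\frac{2\bar WK}{\mu_{\min}d_0^2},\qquad g_0=\frac{\mu_{\min}e^{-zK}}8.$$

Given $(x,y)$, let $\Gamma$ be gamma distributed with shape $y/d$ and scale $d$. If $d=0$, let $\Gamma=y$. Put

$$\psi=\mathbb E[e^{-z\Gamma}\mid x,y]=(1+zd)^{-y/d},$$

interpreted as $e^{-zy}$ when $d=0$. Define

$$\mathcal L^*=\mathbb E\big[(x-\mu_{\min}-bz\Gamma)e^{-z\Gamma}\big]=\mathbb E\Big[\Big(x-\mu_{\min}-\frac{bzy}{1+zd}\Big)\psi\Big].$$

If $b=0$, then $\mathcal L^*\ge0$.

By (7), we can choose $\tau>0$ so that $b\ge w_{\min}$ and $D\le\tau$ imply $\zeta\le\min(w_{\min}\mu_{\min}/2,\ g_0d_0)$. In that case $dK\ge b\mu_{\min}-\zeta$, so $d\ge d_0$, and

$$\mathcal L^*=\mathbb E[(x-by/d)\psi]+\frac{b\,\mathbb E[y\psi]}{d(1+zd)}-\mu_{\min}\mathbb E\psi.$$

The first term is at most $\zeta/d_0\le g_0$. Since $\psi$ is a decreasing function of $y$, we have $\mathbb E[y\psi]\le K\,\mathbb E\psi$. The second term is therefore at most $\mu_{\min}\mathbb E\psi/2$. Finally, $\mathbb E\psi\ge\mathbb Ee^{-zy}\ge e^{-zK}$. Hence

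$$b\ge w_{\min}\text{ and }D\le\tau\quad\implies\quad\mathcal L^*\le-3g_0.\tag{8}$$

**Step 3: approximation by finitely many words.** We have $\mathbb E[\Gamma^m\mid x,y]=p_{j^m}(x,y)$. For a polynomial $g(v)=\sum_m\alpha_mv^m$, it follows that

$$\mathcal L(P):=\sum_m\alpha_m\big(P(j^mi)-\mu_{\min}P(j^m)\big)=\mathbb E\big[(x-\mu_{\min})g(\Gamma)+b\Gamma g'(\Gamma)\big].\tag{9}$$

Let $\beta=1/(8\max(K,\bar W))$. Since $4\beta d\le1/2$,

$$\mathbb Ee^{4\beta\Gamma}\le\mathbb Ee^{8\beta y}\le e.$$

For $v\ge0$ and $0\le\rho<1$, the Laguerre polynomials satisfy [12]

$$|\mathrm{La}_k(v)|\le e^{v/2},\qquad(1-\rho)\sum_{k\ge0}\rho^k\mathrm{La}_k(v)=e^{-\rho v/(1-\rho)}.$$

Take $\rho=z/(z+2\beta)$ and

$$g(v)=1-z(1-\rho)\sum_{k<k_0}\rho^k\int_0^v\mathrm{La}_k(2\beta s)\,ds.$$

Then $|g'(v)+ze^{-zv}|\le z\rho^{k_0}e^{\beta v}$ and $|g(v)-e^{-zv}|\le z\rho^{k_0}ve^{\beta v}$. By (9) and Hölder's inequality,

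$$|\mathcal L(P)-\mathcal L^*|\le z\rho^{k_0}\,\mathbb E\big[(x+\bar W)\Gamma e^{\beta\Gamma}\big]\le C\rho^{k_0}.$$

Choose $k_0$ so that this is at most $g_0$. Let $M=\max(4,k_0+1)$ and

$$\mathcal S(P)=\max\Big\{\frac{D(P)}\tau,\ -1-\frac{\mathcal L(P)}{g_0}\Big\}.\tag{10}$$

This is a maximum of finitely many affine functions, so it is Lipschitz.

If $b=0$, then $D=0$ and $\mathcal L\ge-g_0$, so $\mathcal S\le0$. If $b\ge w_{\min}$, then either $D>\tau$, or $\mathcal L\le-2g_0$ by (8). In both cases $\mathcal S\ge1$. ∎

## Appendix F: Proof of Lemma 5

For a unit vector $(\alpha,\beta)$, put $r_u=\alpha P_\pi(ui)-\beta P_\pi(uj)$ and $\sigma=\max(|r_\emptyset|,|r_i|,|r_j|)$. It suffices to show that $\sigma\ge\sigma_0$.

If $\alpha\beta\le0$, then $|r_\emptyset|\ge\mu_{\min}\ge\sigma_0$. Otherwise we may take $\alpha,\beta>0$. Expanding, and using $\beta\mathbb Ey=\alpha\mathbb Ex-r_\emptyset$, gives

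$$\alpha r_i-\beta r_j=\mathbb E(\alpha x-\beta y)^2+\alpha\,\mathbb Ex\,\big[\alpha(a-b)+\beta(d-c)\big]-r_\emptyset(\beta d-\alpha b).$$

By S, the bracket is at least $w_{\rm sep}$. One of $\alpha\mathbb Ex$ and $\beta\mathbb Ey$ is at least $\mu_{\min}/2$, so $\alpha\mathbb Ex\ge\mu_{\min}/2-\sigma$. Thus

$$2\sigma\ge w_{\rm sep}(\mu_{\min}/2-\sigma)-\bar W\sigma.$$

Since $w_{\rm sep}\le\bar W$, the claim follows. ∎

## Appendix G: Proof of Theorem 1 and Corollary 1

Apply Lemma 1 with $\ell_1=\lceil\log(2/\delta)\rceil$. Under F, $K$ is constant and $\varrho=C(\ell_1/T)\log(eT/\ell_1)$. Otherwise $K=C\ell_1$ and $\varrho=0$.

Take $M$ and $\mathcal S$ from Lemma 4. Choose $\alpha>0$ so that changing each argument of $\mathcal S$ by at most $\alpha$ changes its value by less than $1/2$. Then make three choices, in order.

1. Choose $s_0$ so that $C_MK^{M+1}(h+\omega(Mh))\le\alpha/3$ for all $h\le M^{-s_0}$.
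2. By Lemma 3, at most $36M\mu_{\max}^2(C_MK^{M+1}/\alpha)^2$ scales have $C_MK^{M+1}R(h)>\alpha/3$. Choose an odd $J$ larger than twice this number.
3. Put $\ell=\log(2^{M+3}J/\delta)$. Choose $T_0>\ell_1$ so that, for $T\ge T_0$, we have $\varrho\le1/2$ and the last term of (2) is at most $\alpha/3$ at all $J$ scales.

With probability at least $1-\delta$, the trajectory is tame and Lemma 2 holds at every scale. At more than half of the scales, $\widehat P_h$ is then within $\alpha$ of $P_\pi$ for some $\pi\in\Pi(K)$, which may depend on the scale. By Lemma 4, the score at each such scale is on the correct side of $1/2$. So is the median.

None of these choices depends on $n$. Under F, the numbers $K,M,\alpha,s_0,J$ do not depend on $\delta$ either, and the third choice requires only $T_0=C\log(2/\delta)$. This proves Theorem 1.

For Corollary 1, take $M=3$. Suppose the frequencies at some scale are within $\alpha\le\sigma_0/6$ of $P_\pi$. By Lemma 5, the empirical system has smallest singular value at least $\sigma_0/2$. By (4), its residual at the true weights is at most $C\alpha$. The least squares error is therefore at most $C\alpha$. Choose $\alpha$ to make this at most $\varepsilon$, and repeat the three choices above. ∎

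## Appendix H: Proof of Theorem 2

Let $\ell=\lceil\log(C/\delta)\rceil$, and take $K\ge1$ and $\varrho$ from Lemma 1. We work on the tame event and exclude a bounded number of further events, each of probability $O(e^{-\ell})$. The choices in Step 3 ensure that $\varrho\le h$ and $\ell\le Th$.

**Step 1: conditioning.** In each coarse window, $0\le I_{uk}-X_k\le1$. The difference vanishes unless the window contains at least $|u|+2$ events at $i$ or $j$. By Lemma 6, this has conditional probability at most $C(h_0\Lambda(t))^{|u|+2}$.

Apply the argument of Appendix C to the indicator of that event. Combining it with Lemmas 2 and 3 for $M=2$ gives a distribution $\pi\in\Pi(K)$ such that

$$|\widehat A_{uk}-P_\pi(uk)|\le CK^3h_0^\gamma+Ch_0^{-2}\big(\varrho+\sqrt{h_0\ell/T}\big).\tag{11}$$

Choose $h_0$ to be a sufficiently small multiple of $K^{-3/\gamma}$, rounded down to a power of two. Once the second term is also small, (11) is at most $\sigma_0/6$. By Lemma 5, the empirical system then has smallest singular value at least $\sigma_0/2$.

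**Step 2: residuals.** Fix $u$. For the cell starting at $t$, let $G_t=1$ if the following all hold, and $G_t=0$ otherwise:

- the cell lies in bin $B_{|u|+1}$ of its window;
- that window has $I_u=1$;
- no earlier cell of that bin contains an event at $i$ or $j$.

Then $G_t$ is $\mathcal F_t$-measurable. Define

$$V_t=(2/h)(I_{ij}-I_{ji})-cX_i+bX_j,$$

where all four indicators now refer to this cell. Since $V_t=0$ when the cell has no event at $i$ or $j$,

$$|\widehat y_u-c\widehat A_{ui}+b\widehat A_{uj}|\le\frac2{h_0T}\Big|\sum_tG_tV_t\Big|.\tag{12}$$

Apply Lemma 7 to the cell, first with two bins of length $h$ and then with one bin of length $2h$. The leading terms of $\mathbb E[V_t\mid\mathcal F_t]$ cancel:

$$2h(cx_t-by_t)-2hcx_t+2hby_t=0.$$

Consequently,

$$|\mathbb E[V_t\mid\mathcal F_t]|\le Ch\big(\Lambda(t)^3h^\gamma+\Lambda(t)O_t\big).$$

By Lemma 7 and the bound $o_q\le4Lh$ from Appendix D, these terms sum to at most $C\Lambda_q^3h^\gamma$ over $(q,q+1]$. Lemma 6 gives $\mathbb E[V_t^2\mid\mathcal F_t]\le C\Lambda(t)^2$, which sums to at most $C\Lambda_q^2/h$ there.

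For $q\in Q$ we use different bounds. We have $|V_t|\le C/h$ and $\mathbb P(V_t\ne0\mid\mathcal F_t)\le Ch\Lambda_q$. The two sums are therefore at most $C\Lambda_q/h$ and $C\Lambda_q/h^2$.

Adding over all unit intervals gives

$$\sum_t|\mathbb E[V_t\mid\mathcal F_t]|\le CT(K^3h^\gamma+\varrho/h),\qquad\sum_t\mathbb E[V_t^2\mid\mathcal F_t]\le CTK^2/h.$$

We now use Freedman's inequality [13]. For a martingale starting at zero with increments bounded by $B$, the probability that its absolute value exceeds $\sqrt{2v\ell}+B\ell$ while its predictable variance is at most $v$ is at most $2e^{-\ell}$. Apply this to $\sum_tG_t(V_t-\mathbb E[V_t\mid\mathcal F_t])$. With (12) and Step 1, it yields

$$|\widehat b-b|+|\widehat c-c|\le\frac C{h_0}\Big(K^3h^\gamma+\frac\varrho h+K\sqrt{\frac\ell{Th}}\Big).\tag{13}$$

**Step 3: parameters.** Choose $h$ to be a sufficiently small multiple of $(\varepsilon h_0/K^3)^{1/\gamma}$, rounded down to a power of two. Require

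$$T\ge\frac{C_1\ell K^2}{\varepsilon^2h_0^2h}$$

with $C_1$ large. The first and third terms of (13) are then at most $\varepsilon/3$ each, and the square root term of (11) is as small as required.

Under F, both $K$ and $h_0$ are constants, so the requirement is $T\ge C\varepsilon^{-2-1/\gamma}\ell$. Lemma 1 gives

$$\varrho/h\le C\,C_1^{-1}\varepsilon^2\log(eC_1/\varepsilon).$$

For large $C_1$, this controls the remaining terms of (11) and (13).

Without F, we have $\varrho=0$ and $K=C\ell$. Then $h_0\asymp\ell^{-3/\gamma}$ and $h\asymp\varepsilon^{1/\gamma}\ell^{-3/\gamma-3/\gamma^2}$. The requirement becomes $T\ge C\varepsilon^{-2-1/\gamma}\ell^{3+9/\gamma+3/\gamma^2}$. ∎

## Appendix I: Proof of Theorem 3

Give every node baseline $1$ and self-excitation $\frac13e^{-(t-s)}$. Form $\lfloor n/3\rfloor$ disjoint triples $(i,j,k)$, with no edges between triples. Put each triple independently in one of two equally likely states, $0$ or $1$.

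In each task, success determines all the states. The posterior factorizes over triples, so the average success probability is at most $(1-p_0)^{\lfloor n/3\rfloor}$, where $p_0$ is the Bayes error for one triple. It suffices to show that $np_0\to\infty$.

The Bretagnolle–Huber inequality [14] gives $p_0\ge\frac14e^{-\mathrm{KL}}$, where KL is the divergence of state $1$ from state $0$. The states will differ only in the intensity of $i$. The likelihood formula for counting processes [11] gives

$$\mathrm{KL}=\mathbb E_1\int_0^T\Big(\lambda_i^1\log\frac{\lambda_i^1}{\lambda_i^0}-\lambda_i^1+\lambda_i^0\Big)dt\le\mathbb E_1\int_0^T\frac{(\lambda_i^1-\lambda_i^0)^2}{\lambda_i^0}\,dt.\tag{14}$$

**(a)** State $0$ has no edge. State $1$ has the edge $j\to i$ with $w_{ij}\phi_{ij}(s+u,s)=e^{-u}/12$. Then $\lambda_i^1-\lambda_i^0=(\lambda_j-1)/4$, which has bounded second moment by (6). Thus $\mathrm{KL}\le CT$. For small $c_0$, this gives $p_0\ge n^{-1/2}/4$.

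**(b)** Let $h=(36\varepsilon)^{1/\gamma}$. State $0$ has the edge just described. In state $1$, replace it by

$$w_{ij}\phi_{ij}(s+u,s)=e^{-u}/12+3\varepsilon(1-u/h)_+.$$

The two weights differ by $3\varepsilon$. The new kernel satisfies

$$1-\phi_{ij}(s+u,s)\le u^\gamma+36\varepsilon(u/h)^\gamma=2u^\gamma.$$

Since $w_{ij}\le1/6$ and $h\le1$, conditions A3, F and S also hold.

The difference of the intensities is at most $3\varepsilon N_j(t-h,t)$. By Lemma 6 and (6), $\mathbb EN_j(t-h,t)^2\le Ch$. Hence $\mathrm{KL}\le C\varepsilon^{2+1/\gamma}T$, and we conclude as in (a).

**(c)** Use the states from (a). In both, add an edge $k\to i$ of weight $1/36$, with

$$\phi_{ik}(t,s)=e^{-\beta(s)(t-s)},\qquad\beta(s)=\min\{(s-1)_+,1\}.$$

This kernel is continuous and nonincreasing in $t$. Its logarithmic derivative in $t$ is bounded by $1$, and $\int_0^t\phi_{ik}(t,s)\,ds\le3$. Thus A1–A3, S and H hold.

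On $[0,1]$, we have $\lambda_k(t)\ge(1+N_k[0,t))/(3e)$. Comparison with a linear birth process gives

$$\mathbb P(N_k[0,1]\ge m)\ge(1-e^{-1/(3e)})^m\ge9^{-m}.$$

For $m=\lfloor(\log n)/7\rfloor$, this is at least $n^{-1/3}$.

Condition on the path of $k$, which evolves autonomously and has the same law in both states. If $N_k[0,1]\ge m$, then $\lambda_i^0\ge m/36$ at all times after $1$. By (14), the conditional divergence is at most $C(1+T/m)$. For $T\le c_0\log^2n$, with $c_0$ small and $n$ large, this is at most $\frac13\log n$.

Applying the Bretagnolle–Huber inequality conditionally gives $p_0\ge n^{-2/3}/4$. ∎

## Appendix J: Notation Legend

| Symbol | Meaning |
|---|---|
| $a,b,c,d$ | The weights $w_{ii},w_{ij},w_{ji},w_{jj}$ |
| $\omega$ | Bound on the initial decay of the kernels |
| $h,M$ | Bin length and number of bins per window |
| $I_u,\widehat P_h(u)$ | Indicator and normalized frequency of the word $u$ |
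| $p_u,P_\pi(u)$ | Local model for $u$ and its average under $\pi$ |
| $\kappa$ | Weights on the ancestors of the pair |
| $\Lambda(t),\Lambda_q$ | Intensity bounds at time $t$ and on $[q,q+1]$ |
| $K,\varrho,Q$ | Tameness parameters and exceptional intervals |
| $R(h)$ | Roughness of the two baselines at scale $h$ |
| $\mathcal S$ | Edge score |
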